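# A Sharp Parameter Condition for the Proximal Method with Regular Bregman Distances on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which parameter sequences, up to a small scale factor, make the proximal point method with Bregman distances solve monotone Variational Inequality Problems (VIP) on all Hadamard manifolds. Assume that the iterates exist, that the constrained vector field is maximal monotone with domain in the closed zone, that the Bregman function has a locally Lipschitz positive definite Hessian, and that the solution set is nonempty and lies in the zone. If the sums $\sum_{j\le k}1/\mu_j$ diverge and stay within a constant factor of their largest term, then for all small $t>0$ the method with parameters $t\mu_k$ converges to a solution along a path of finite length. The parameter may be constant at all but $O(\log k)$ of the first $k$ iterations.

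For every other sequence $\{\mu_k\}$ there is such a problem on which the method fails for every $t>0$. For arbitrary Bregman functions and boundary solutions, we prove convergence when each parameter lies below a non-explicit threshold.

**Keywords:** Proximal point methods, Hadamard manifolds, Bregman distances, monotone vector fields, self-contracted sequences.

## 1 Introduction

Variational inequalities provide a common language for constrained minimization, saddle point problems and Nash equilibria. Németh [9] formulated them on Hadamard manifolds, that is, complete simply connected finite-dimensional Riemannian manifolds of nonpositive curvature. Given a nonempty closed convex subset $X$ of such a manifold $M$ and a multivalued vector field $V$, one seeks $x^*\in X$ and $v^*\in V(x^*)$ with

$$(VIP)\qquad \langle v^*,\exp_{x^*}^{-1}x\rangle\ge 0\quad\text{for all }x\in X.$$

We denote the solution set by $X^*$.

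For $X=M$, Li, López and Martín-Márquez [8] studied the iteration

$$0\in V(x^k)-\lambda_k\exp_{x^k}^{-1}x^{k-1}.\tag{1.1}$$

They proved its convergence for bounded parameters when $V$ is maximal monotone, has full domain and has a zero. Inexact constrained versions are treated in [1]. In Euclidean space the squared distance can be replaced by a Bregman distance: see Eckstein [6], and Solodov and Svaiter [14] for paramonotone problems with boundary solutions.

Papa Quiroz and Oliveira [10] proposed the same replacement on Hadamard manifolds:

$$0\in V(x^k)+\lambda_k\,\partial D_h(\cdot,x^{k-1})(x^k),\tag{1.2}$$

where $h$ is a Bregman function with zone $S$. Their main result [10, Theorem 6.2] asserts convergence to a solution if $V$ is monotone, the iterates exist, $X^*\cap\bar S\neq\emptyset$, and one of the following holds:

**(i)** $V$ is maximal and $\overline{\operatorname{dom}V}\subset\operatorname{int}X\cap S$;

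**(ii)** $D_h(x^*,x^k)\to0$ for some $x^*\in X^*\cap\bar S$.

They raise the problem of removing (ii), which is equivalent to the desired conclusion.

There is a further difficulty. Their proof treats the functions $\langle v,\exp_y^{-1}(\cdot)\rangle$ as affine, and these are all affine only when $M$ is flat; see Kristály et al. [7] and Wang et al. [16]. The later article [11] is restricted to null curvature. Sharma and Reich [13] allow curvature, but they use a different regularization, keep the feasible set inside the domain of $h$, and impose a convexity assumption that can fail. We know of no valid convergence theorem for (1.2) on general Hadamard manifolds, apart from case (ii).

In this paper we prove such a theorem and find the exact condition on the parameters. Put

$$c_k=1/\lambda_k,\qquad T_k=c_1+\dots+c_k,\qquad c_k^*=\max_{j\le k}c_j .$$

The condition is

$$(L)\qquad T_k\to\infty\quad\text{and}\quad T_k\le\Lambda c_k^*\ \text{ for some }\Lambda\text{ and all }k.$$

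We assume that the iterates exist and that $V+N_X$ is maximal monotone with domain in $\bar S$, which is weaker than (i). We call $h$ regular if its Hessian is locally Lipschitz and positive definite on $S$. Our results are the following.

1. Let $h$ be regular and $\emptyset\ne X^*\subset S$. For boundary coercive $h$, one solution in $S$ is enough. Then every sufficiently small multiple of a sequence satisfying (L) gives convergence to a solution, with finite length and residual $o(1/T_k)$ (Theorem 6.1). No curvature bound, error bound or boundedness of the iterates is assumed.
2. Condition (L) is necessary for this to hold on all Hadamard manifolds (Corollary 7.1). In particular, case (i) of [10, Theorem 6.2] fails on the complex hyperbolic plane for constant parameters, and even for $\lambda_k=e^{-\sqrt k}$.
3. For an arbitrary Bregman function and $X^*\neq\emptyset$, iteration (1.2) converges without (i) or (ii) if each parameter is below a non-explicit threshold (Theorem 6.3).

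Near a solution, (1.2) behaves like a variable metric proximal method. The usual theory of such methods assumes summable bounds on the changes of the metric [3], and we have no such bounds in advance. We use self-contracted sequences instead. Daniilidis et al. [4] applied them to the proximal method for convex functions, and we rely on the length bound of Stepanov and Teplitskaya [15]. Proximal sequences of monotone fields need not be self-contracted, but we show that under (L) suitable subsequences nearly are.

Sections 2 and 3 collect facts on Riemannian geometry and on the (VIP). Section 4 treats Bregman distances, and Section 5 states the algorithm. Convergence is proved in Section 6, and the necessity of (L) in Section 7. Section 8 contains final remarks.

## 2 Some Results on Riemannian Geometry

The facts in this section can be found in Sakai [12]. Let $M$ be a Hadamard manifold of dimension $n$, with metric $g$ and distance $d$. Each $\exp_x$ is a diffeomorphism, and

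$$\|\exp_x^{-1}p-\exp_x^{-1}y\|\le d(p,y).\tag{2.1}$$

Let $P_{y,x}$ be the parallel transport along the geodesic from $y$ to $x$. Both $P_{y,x}$ and the differential of $\exp_y$ at $\exp_y^{-1}x$ send $\exp_y^{-1}x$ to $-\exp_x^{-1}y$. By the Jacobi equation, these two maps differ by $O(d(x,y)^2)$, uniformly on compact sets.

We write $v^\flat=\langle v,\cdot\rangle$. In a chart, points, vectors and covectors are identified with elements of $\mathbb R^n$, whose norm is $|\cdot|$. Locally uniformly,

$$\exp_x^{-1}p=p-x+O(|p-x|^2).\tag{2.2}$$

We also use the Lie derivative formula $\operatorname{Hess}f=\frac12\mathcal L_{\operatorname{grad}f}\,g$, and the fact that $\langle R,\gamma'\rangle$ is constant when $R$ is a Killing field and $\gamma$ is a geodesic.

**Definition 2.1** A multivalued vector field $V$ is *monotone* if

$$\langle v,\exp_x^{-1}p\rangle+\langle w,\exp_p^{-1}x\rangle\le0\quad\text{for all }v\in V(x),\ w\in V(p).\tag{2.3}$$

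It is *maximal monotone* if it also has no proper monotone extension.

## 3 VIP on Hadamard Manifolds

For $x\in X$ let $N_X(x)=\{w:\langle w,\exp_x^{-1}p\rangle\le0\text{ for all }p\in X\}$, and let $N_X(x)=\emptyset$ otherwise. Put

$$W=V+N_X,$$

so that $X^*=W^{-1}(0)$. If $W$ is maximal monotone, then

$$z\in X^*\iff\langle w,\exp_p^{-1}z\rangle\le0\ \text{ for all }p\text{ and all }w\in W(p).\tag{3.1}$$

In particular, $X^*$ is then closed. The next fact is standard.

**Lemma 3.1** *If $V$ is single-valued, continuous and monotone on $M$, then $W$ is maximal monotone.*

**Proof.** Monotonicity is clear. Suppose that $(p,w)$ satisfies (2.3) against the whole graph of $W$. Let $q$ be the point of $X$ nearest to $p$. Then $V(q)+s\exp_q^{-1}p\in W(q)$ for all $s>0$, and letting $s\to\infty$ in (2.3) gives $p=q\in X$.

For $x\in X$, apply (2.3) at the point $\exp_p(s\exp_p^{-1}x)$, divide by $s$ and let $s\to0$. This gives $\langle w-V(p),\exp_p^{-1}x\rangle\le0$. Hence $w\in W(p)$. ∎

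## 4 Bregman Distances on Hadamard Manifolds

Let $S\subset M$ be nonempty, open and convex. For $x\in\bar S$ and $y\in S$ put

$$D_h(x,y)=h(x)-h(y)-\langle\operatorname{grad}h(y),\exp_y^{-1}x\rangle .$$

The following classes are those of [10].

**Definition 4.1** We write $h\in\mathcal{GB}$, with *zone* $S$, if $h$ is continuous and strictly convex on $\bar S$, is $C^1$ on $S$, and all functions $D_h(\cdot,y)$ and $D_h(x,\cdot)$ have bounded sublevel sets. We write $h\in\mathcal B$, and call $h$ a *Bregman function*, if moreover, whenever $y_i\in S$ and $y_i\to z\in\bar S$:

**(B1)** $D_h(z,y_i)\to0$;

**(B2)** every bounded sequence $\{x_i\}$ with $D_h(x_i,y_i)\to0$ converges to $z$.

**Definition 4.2** A function $h\in\mathcal{GB}$ is *boundary coercive* if $D_h(p,y_i)\to\infty$ whenever $p\in S$ and $y_i$ tends to a point of $\partial S$. It is *regular* if it is $C^2$ on $S$, with locally Lipschitz and positive definite Hessian.

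From now on $h\in\mathcal{GB}$. Strict convexity gives $D_h(x,y)>0$ for $x\ne y$. Along a geodesic issuing from $y$, the function $D_h(\cdot,y)$ is convex and starts at $0$. Therefore

$$D_h(x',y)\le D_h(x,y)\quad\text{if $x'$ lies on the geodesic segment from $y$ to $x$.}\tag{4.1}$$

For $x,y\in S$ define

$$G(x,y)=\operatorname{grad}h(x)-Q\operatorname{grad}h(y),$$

with one of two choices of $Q:T_yM\to T_xM$.

- In the *gradient version*, $Q$ is the adjoint of the differential of $\exp_y^{-1}$ at $x$. Then $G(\cdot,y)$ is the gradient of $D_h(\cdot,y)$.
- In the *transport version*, $Q=P_{y,x}$.

These two fields are identified in [10], but they differ in general. We fix either one. The next inequality will replace the three-point identity.

**Lemma 4.1** *For $x,y\in S$ and $p\in\bar S$,*

$$\langle G(x,y),\exp_x^{-1}p\rangle\le h(p)-h(y)+\|\operatorname{grad}h(y)\|\,d(y,p)-D_h(p,x)-D_h(x,y).$$

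**Proof.** By Section 2, in both versions $\|Q\|\le1$ and $Q^*\exp_x^{-1}y=-\exp_y^{-1}x$. Together with (2.1), this gives

$$-\langle Q\operatorname{grad}h(y),\exp_x^{-1}p\rangle\le\langle\operatorname{grad}h(y),\exp_y^{-1}x\rangle+\|\operatorname{grad}h(y)\|\,d(y,p).$$

The first term on the right equals $h(x)-h(y)-D_h(x,y)$. It remains to add the identity $\langle\operatorname{grad}h(x),\exp_x^{-1}p\rangle=h(p)-h(x)-D_h(p,x)$. ∎

**Lemma 4.2** *Let $h$ be regular, and let $H(x)$ be the matrix of the bilinear form $\operatorname{Hess}h(x)$ in a chart. Then, locally uniformly in $S$,*

$$G(x,y)^\flat=H(x)(x-y)+O(|x-y|^2).$$

**Proof.** Let $\gamma:[0,1]\to S$ be the geodesic from $y$ to $x$. In the transport version,

$$G(x,y)=\int_0^1P_{\gamma(s),x}\nabla_{\gamma'(s)}\operatorname{grad}h\,ds=\nabla_{\gamma'(1)}\operatorname{grad}h+O(d(x,y)^2),$$

because the Hessian is locally Lipschitz. Now use $\gamma'(1)=-\exp_x^{-1}y$ and (2.2). The two choices of $Q$ differ by $O(d(x,y)^2)$, so the formula also holds in the gradient version. ∎

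### 4.1 Almost Self-Contracted Sequences

**Theorem 4.1** *For every norm $\|\cdot\|$ on $\mathbb R^{\nu}$ there is a constant $C$ with the following property. If $\|A_j-A_l\|\le\|A_j-A_i\|$ whenever $0\le i\le l\le j\le J$, then $\sum_{l=1}^J|A_l-A_{l-1}|\le C|A_J-A_0|$.*

**Proof.** See Stepanov and Teplitskaya [15, Theorem 3.1]. ∎

**Lemma 4.3** *There is $\kappa_n\ge1$ with the following property. If $y_0,\dots,y_J\in\mathbb R^n$ and $e_1,\dots,e_J\ge0$ satisfy $|y_j-y_l|\le|y_j-y_{l-1}|+e_l$ for $1\le l<j\le J$, then*

$$\sum_{l=1}^J|y_l-y_{l-1}|\le\kappa_n\Big(|y_J-y_0|+\sum_{l=1}^Je_l\Big).$$

**Proof.** Give $\mathbb R^n\times\mathbb R$ the norm $\|(y,s)\|=|y|+|s|$, and put $A_l=(y_l,e_1+\dots+e_l)$. The hypothesis gives $\|A_j-A_l\|\le\|A_j-A_{l-1}\|$ for $l\le j$. Apply Theorem 4.1. ∎

## 5 The Algorithm

We call $x\in\operatorname{int}X\cap S$ a *$\lambda$-successor* of $y\in S$ if $-\lambda G(x,y)\in V(x)$.

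**PBM Algorithm**

**Initialization:** Choose $x^0\in\operatorname{int}X\cap S$.

**Main Steps:** For $k=1,2,\dots$, stop if $0\in V(x^{k-1})$. Otherwise choose $\lambda_k>0$ and a $\lambda_k$-successor $x^k$ of $x^{k-1}$, and put

$$v^k=-\lambda_kG(x^k,x^{k-1})\in V(x^k).\tag{5.1}$$

In (1.2), $\partial$ is the Fenchel subdifferential on $\bar S$. A subgradient at a point of $S$ must equal the gradient. So the steps of (1.2) are exactly the steps of the gradient version for which also

$$D_h(p,y)\ge D_h(x,y)+\langle G(x,y),\exp_x^{-1}p\rangle\quad\text{for all }p\in\bar S.\tag{5.2}$$

We call these *Fenchel successors*. Every convergence result for the PBM Algorithm thus applies to (1.2).

The algorithm can stop only at a solution, so we consider infinite sequences. We keep the existence hypothesis of [10].

**General Assumption (GA):** The point $x^k$ exists for every $k$.

**Remark 5.1** Successors always exist if $X=S=M$ and $V$ is single-valued, continuous and monotone with a zero $z$. Indeed, by Lemma 4.1 with $p=z$, the field $V+\lambda G(\cdot,y)$ points outward on large spheres about $z$, so it has a zero by Brouwer's theorem.

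We call $k$ a *record* if $c_k=c_k^*$. Under (L) there are infinitely many records, and $\lambda_k\to0$ along them. Multiplying all parameters by one constant changes neither $\Lambda$ nor the records.

**Remark 5.2** Let $\lambda_k=t/k$ when $k$ is a power of $2$, and $\lambda_k=t$ otherwise. Then $T_k\le3k/t$ and $c_k^*\ge k/(2t)$, so (L) holds with $\Lambda=6$. Geometrically decreasing parameters also satisfy (L). Constant parameters do not, and neither do $k^{-p}$ ($p>0$) and $e^{-\sqrt k}$.

## 6 Convergence for Monotone Vector Fields

In this section we assume (GA) and the following.

**Assumption A:** $W=V+N_X$ is maximal monotone and $\operatorname{dom}W\subset\bar S$.

Under (i) we have $W=V$, so Assumption A holds and $X^*\subset S$. By Lemma 3.1, Assumption A also holds for every continuous single-valued monotone field when $X\subset\bar S$.

If $x$ is a $\lambda$-successor of $y$ and $w\in W(p)$, then (2.3) and Lemma 4.1 give

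$$\langle w,\exp_p^{-1}x\rangle\le\lambda\big[h(p)-h(y)+\|\operatorname{grad}h(y)\|\,d(y,p)-D_h(p,x)-D_h(x,y)\big].\tag{6.1}$$

**Lemma 6.1** *Let $x_i$ be a $\nu_i$-successor of $y_i$, where $\nu_i>0$.*

**a)** *If $\{y_i\}$ is bounded and $\nu_i(1+\|\operatorname{grad}h(y_i)\|)\to0$, then every cluster point of $\{x_i\}$ lies in $X^*$.*

**b)** *If $y_i\to z\in X^*\cap S$, then $x_i\to z$.*

**c)** *If $h\in\mathcal B$ and the $x_i$ are Fenchel successors, then b) holds for every $z\in X^*$.*

**Proof.** a) For fixed $(p,w)$, the right side of (6.1) has nonpositive upper limit. Apply (3.1).

b) Taking $(p,w)=(z,0)$ in (6.1) gives $D_h(x_i,y_i)\to0$. Suppose that $d(x_i,y_i)\ge\epsilon>0$ along a subsequence. By (4.1) there are points $x_i'\in S$ with $d(x_i',y_i)=\epsilon$ and $D_h(x_i',y_i)\to0$. A cluster point $x'$ of these satisfies $x'\neq z$ and $D_h(x',z)=0$, which is impossible.

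c) By (2.3) and (5.2), $D_h(x_i,y_i)\le D_h(z,y_i)$, and this tends to $0$ by (B1). Points $x_i'$ as in b) would contradict (B2). ∎

The main estimate says that an iterate which is close to a solution and has a small scaled residual cannot escape.

**Proposition 6.1** *Let $h$ be regular, $z\in X^*\cap S$ and $\Lambda\ge1$. There is $\eta>0$ with the following property. If a PBM sequence has parameters satisfying (L) with constant $\Lambda$, and*

$$d(x^m,z)+T_m\|v^m\|\le\eta$$

*for some $m\ge1$, then*

$$\{x^k\}\text{ converges to a point of }X^*\cap S,\qquad\sum_kd(x^k,x^{k-1})<\infty,\qquad T_k\|v^k\|\to0.\tag{6.2}$$

**Proof.** Take a chart centered at $z$ with $H(0)=I$, and a small $r>0$, to be fixed below, such that the ball $|x|\le r$ lies in $S$. On this ball, Riemannian and coordinate norms are comparable. Write

$$s_k=x^{k-1}-x^k,\qquad\delta_k=|s_k|,\qquad\xi^k=(v^k)^\flat,\qquad u_k=|\xi^k|.$$

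In Steps 1–4 we suppose that $x^m,\dots,x^N$ lie in the chart and that

$$|x^m|+\ell\le r,\qquad\text{where }\ell=\sum_{m<k\le N}\delta_k.\tag{6.3}$$

The constants $C$, and those implicit in $O(\cdot)$, depend only on $h$ and the chart. By (5.1) and Lemma 4.2, for $m<k\le N$,

$$c_k\xi^k=H(x^k)s_k+O(\delta_k^2)=s_k+O(r\delta_k).\tag{6.4}$$

For small $r$ this gives $\delta_k/2\le c_ku_k\le2\delta_k$.

*Step 1: the residual almost decreases.* This is a perturbed form of a classical property of the proximal method [2]. By (2.2) and (2.3),

$$\xi^k\cdot s_k\le\xi^{k-1}\cdot s_k+C\delta_k^2(u_k+u_{k-1}).$$

Put $A_k=H(x^k)^{1/2}$ and $\rho_k=|A_k^{-1}\xi^k|=(1+O(r))u_k$. By (6.4) and the Lipschitz continuity of $H$,

$$\xi^k\cdot s_k\ge\rho_k\big(|A_ks_k|-C\delta_k^2\big),\qquad\xi^{k-1}\cdot s_k\le\rho_{k-1}\big(|A_ks_k|+C\delta_k^2\big).$$

Hence $(1-C\delta_k)\rho_k\le(1+C\delta_k)\rho_{k-1}$. This also holds if $\delta_k=0$, since then $\rho_k=0$. As $\ell\le r$, for small $r$ we obtain

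$$u_j\le2u_k\qquad(m\le k\le j\le N).\tag{6.5}$$

*Step 2: an approximate Fejér inequality.* Let $|p|\le r$, $w\in W(p)$ and $m<k\le N$. By (2.2), (2.3) and (6.4),

$$s_k\cdot(p-x^k)\le\big(\varepsilon\delta_k+2c_k|w^\flat|\big)|p-x^k|,\qquad\varepsilon:=Cr.$$

Taking the component of $p-x^{k-1}$ in the direction of $p-x^k$ gives

$$|p-x^k|\le|p-x^{k-1}|+\varepsilon\delta_k+2c_k|w^\flat|.\tag{6.6}$$

(For curves, and without the last term, compare [5, Lemma 4.1].) With $(p,w)=(z,0)$ we find that the diameter $\Delta$ of $\{x^m,\dots,x^N\}$ satisfies

$$\Delta\le2|x^m|+2\varepsilon\ell.\tag{6.7}$$

*Step 3: the long steps control the length.* Let $k_0=m$, and let $k_{i+1}$ be the first $k$ with $c_k^*\ge2c_{k_i}^*$. Let $k_I$ be the last of these indices not exceeding $N$. *Block $i$* consists of the $k\le N$ with $k_i\le k<k_{i+1}$. Put

$$E_i=c_{k_i}^*u_{k_i},\qquad E=E_0+\dots+E_I.$$

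For $k$ in block $i$, condition (L) and (6.5) give $T_k\le2\Lambda c^*_{k_i}$ and $u_k\le2u_{k_i}$. Also, $k_i$ is a record for $i\ge1$. Therefore

$$\ell\le2\sum_{m<k\le N}c_ku_k\le8\Lambda E,\qquad E\le T_mu_m+2\sum_{i=1}^I\delta_{k_i}.\tag{6.8}$$

*Step 4: estimate of the long steps.* Fix an integer $q\ge2$. Call indices $n_0<\dots<n_J$ in $[m,N]$ *sparse* if the block number increases by at least $q-1$ from each index to the next.

For such indices and $1\le l<j\le J$, sum (6.6) over $n_{l-1}<k\le n_l$, with $(p,w)=(x^{n_j},v^{n_j})$. If $n_{l+1}$ lies in block $i$, then $u_{n_j}\le2u_{k_i}$ and $T_{n_l}\le2^{2-q}\Lambda c_{k_i}^*$. Hence

$$|x^{n_j}-x^{n_l}|\le|x^{n_j}-x^{n_{l-1}}|+\varepsilon\sum_{n_{l-1}<k\le n_l}\delta_k+16\Lambda2^{-q}E_i .$$

The error does not depend on $j$, and different $l$ give different $i$. By Lemma 4.3, the polygon $x^{n_0},\dots,x^{n_J}$ has length at most

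$$\Gamma:=\kappa_n\big(\Delta+\varepsilon\ell+16\Lambda2^{-q}E\big).$$

Fix $a\in\{1,\dots,2q\}$. The list $k_a,k_{a+q},k_{a+2q},\dots$, cut off at $N$, is sparse. It remains sparse when $k_i$ is replaced by $k_i-1$ for all $i\equiv a\pmod{2q}$. For such $i$ with $i+q\le I$,

$$\delta_{k_i}\le|x^{k_i}-x^{k_{i+q}}|+|x^{k_i-1}-x^{k_{i+q}}|,$$

and the two terms are edges of the two polygons. At most one further $i\le I$ lies in this residue class, and for it $\delta_{k_i}\le\Delta\le\Gamma$. Summing over $a$ gives $\sum_{i=1}^I\delta_{k_i}\le6q\Gamma$. By (6.7) and (6.8),

$$E\le T_mu_m+12q\kappa_n\Big(2|x^m|+(24\varepsilon+16\cdot2^{-q})\Lambda E\Big).$$

Choose first $q$ large and then $r$ small, so that the coefficient of $E$ on the right is at most $1/2$. We conclude that (6.3) implies

$$|x^m|+\ell\le C_*\big(|x^m|+T_mu_m\big),\tag{6.9}$$

where $C_*\ge1$ depends only on $n$ and $\Lambda$.

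*Step 5: the sequence cannot escape.* By Lemma 6.1 b) there is $r'\in(0,r/4]$ such that every successor $x$ of a point $y$ with $|y|\le r'$ lies in the chart and has $|x|\le r/4$, whatever the parameter. Choose $\eta$ so that the right side of (6.9) is at most $r'$.

Condition (6.3) holds for $N=m$. If it holds for $N$, then $|x^N|\le|x^m|+\ell\le r'$ by (6.9). Thus $\delta_{N+1}\le r/2$, and (6.3) holds for $N+1$.

So the sequence has finite length and converges to a point of $S$. Lemma 6.1 a), applied along the records, shows that the limit is in $X^*$. Finally, let $j$ be the last record not exceeding $k$. Then $j\to\infty$ with $k$, and for large $k$,

$$T_ku_k\le2\Lambda c_ju_j\le4\Lambda\delta_j\to0.\qquad∎$$

**Theorem 6.1** *Assume (GA) and Assumption A, and let $h$ be regular. Suppose that $\emptyset\ne X^*\subset S$, or that $h$ is boundary coercive and $X^*\cap S\neq\emptyset$. Fix $x^0$, $\Lambda\ge1$ and $m\ge2$. Then there is $\bar\lambda>0$ such that (6.2) holds whenever the parameters satisfy (L) with constant $\Lambda$, $m$ is a record, and $\lambda_1\le\bar\lambda$.*

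*In particular, if $\{\mu_k\}$ satisfies (L), then (6.2) holds for $\lambda_k=t\mu_k$ and all sufficiently small $t>0$.*

**Proof.** Otherwise there are such PBM sequences $\{x_i^k\}_k$, $i=1,2,\dots$, which violate (6.2) and whose first parameters tend to $0$.

Take $z_0\in X^*\cap S$. By (6.1) with $(p,w)=(z_0,0)$ and $y=x^0$, the numbers $D_h(z_0,x_i^1)$ are bounded. So $\{x_i^1\}$ is bounded, and we may assume that $x_i^1\to z$. Lemma 6.1 a) gives $z\in X^*$, and either hypothesis then gives $z\in S$.

By repeated use of Lemma 6.1 b), $x_i^k\to z$ for $1\le k\le m$. Since $m\ge2$ is a record, the $i$-th sequence satisfies

$$T_m\|v^m\|\le\Lambda\|G(x_i^m,x_i^{m-1})\|,$$

and the right side tends to $0$. Proposition 6.1 applies for large $i$, a contradiction.

For the last assertion, take any record $m\ge2$ of $\{\mu_k\}$. ∎

For vanishing parameters, the smallness of $\lambda_1$ is needed only to confine the iterates.

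**Theorem 6.2** *Assume (GA), Assumption A and (L). Let $h$ be regular and $\lambda_k\to0$. Then (6.2) holds for every PBM sequence contained in a compact subset of $S$. In particular, under (i) it holds for every bounded PBM sequence.*

**Proof.** By Lemma 6.1 a), all cluster points lie in $X^*\cap S$. Choose records $m_i\to\infty$ such that $x^{m_i-1}$ converges to some $z$. Then $x^{m_i}\to z$ by Lemma 6.1 b), and

$$T_{m_i}\|v^{m_i}\|\le\Lambda\|G(x^{m_i},x^{m_i-1})\|\to0.$$

Apply Proposition 6.1. ∎

The last two results of this section allow all solutions to lie on $\partial S$.

**Corollary 6.1** *Assume (GA) and Assumption A. Let $h$ be regular and boundary coercive, and let $X^*$ be convex. Suppose that $X=\bar S$ is compact and that the midpoint of any two distinct points of $X$ lies in $S$, as for a geodesic ball. For $k\ge2$ put*

$$\lambda_k=\min\Big\{\frac{\lambda_{k-1}}2,\ \frac1{k(1+\|\operatorname{grad}h(x^{k-1})\|)}\Big\}.$$

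*Then, for each $x^0$ and all sufficiently small $\lambda_1$, the sequence converges to a solution.*

**Proof.** If $X^*$ meets $S$, use Theorem 6.1 with $\Lambda=m=2$. Otherwise $X^*$ has at most one point, by convexity, and it contains every cluster point by Lemma 6.1 a). ∎

**Theorem 6.3** *Assume (GA) and Assumption A. Let $h\in\mathcal B$ be arbitrary and $X^*\ne\emptyset$. There are numbers $\bar\lambda(k,y)>0$, for $k\ge1$ and $y\in S$, such that every sequence generated by (1.2) with $\lambda_k\le\bar\lambda(k,x^{k-1})$ has finite length and converges to a solution.*

**Proof.** Fix $k$ and $y$. We claim that for all small $\lambda$, every Fenchel $\lambda$-successor $x$ of $y$ has two properties: $d(x,X^*)\le2^{-k}$, and $d(x',x)\le2^{-k}$ for every Fenchel successor $x'$ of $x$, with any parameter.

If not, take points $x_i$ violating the claim, with parameters tending to $0$. They are bounded, by (6.1) with $p\in X^*$ and $w=0$. By Lemma 6.1 a), a subsequence converges to some $z\in X^*$. By Lemma 6.1 c), any Fenchel successors of these points also converge to $z$. This is a contradiction.

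Let $\bar\lambda(k,y)$ be a threshold given by the claim. Then $d(x^{k+1},x^k)\le2^{-k}$ and $d(x^k,X^*)\le2^{-k}$ for all $k\ge1$, and $X^*$ is closed. ∎

## 7 Necessity of the Parameter Condition

We construct a field that turns the iterates around a complex line of zeros. Curvature converts each turn into a small displacement along that line. When (L) fails, these displacements are not summable.

**Theorem 7.1** *Let $\{\mu_k\}$ be a positive sequence with $\sum1/\mu_k=\infty$ that violates (L). On the complex hyperbolic plane there exist*

- *a regular $h\in\mathcal B$ with zone $S$, and the feasible set $X=\bar S$,*
- *a field $V$ satisfying (i),*
- *a nonempty open set $U$,*

*with the following property. For every $t>0$, every $x^0\in U$ and either version of $G$, the PBM Algorithm with $\lambda_k=t\mu_k$ generates a unique infinite sequence, and its cluster points form a circle of solutions of positive radius. In the gradient version, this sequence satisfies (1.2).*

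**Proof.** *Step 1: the geometry.* For $u=(u_1,u_2)=(\sigma e^{i\phi},\tau e^{i\theta})\in\mathbb C^2$ put

$$K=1+|u|^2,\qquad\alpha=\sigma\,d\sigma+\tau\,d\tau,\qquad\beta=\sigma^2d\phi+\tau^2d\theta,$$

$$g=|du|^2-\alpha^2/K+\beta^2.$$

With $|u|=\sinh r$, this is $dr^2+\sinh^2r\,g_{S^3}+\sinh^4r\,\chi^2$, where $\chi$ is the Hopf form. So $g$ is the complex hyperbolic metric, with curvature in $[-4,-1]$.

Let $h=|u|^2/2$, and let $Z=\sigma\partial_\sigma+\tau\partial_\tau$ be the radial field. Then $Z^\flat=\alpha/K$, so $\operatorname{grad}h=KZ$. The Lie derivative formula gives

$$H=\operatorname{Hess}h=K|du|^2-(1-1/K)\alpha^2+2K\beta^2=Kg+\alpha^2/K+K\beta^2\ \ge\ g.\tag{7.1}$$

The field $R=\partial_\theta$ is Killing, with $R^\flat=\tau^2(d\theta+\beta)$. Its zero set $\Sigma=\{\tau=0\}$ is totally geodesic. Substituting $\tau=\sinh\rho$ and $\sigma=\cosh\rho\sinh\zeta$, we get

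$$g=d\rho^2+\cosh^2\!\rho\,\big(d\zeta^2+\sinh^2\!\zeta\cosh^2\!\zeta\,d\phi^2\big)+\sinh^2\!\rho\cosh^2\!\rho\,\big(d\theta+\sinh^2\!\zeta\,d\phi\big)^2 .$$

In these coordinates $\operatorname{Hess}\rho=\frac12\partial_\rho g$. Hence, off $\Sigma$,

$$\operatorname{Hess}\tau\ge\cosh\rho\,\operatorname{Hess}\rho\ge\frac{\cosh2\rho}{\sinh^3\!\rho\cosh^2\!\rho}\,(R^\flat)^2\ge\frac{(R^\flat)^2}{\tau^3}.\tag{7.2}$$

*Step 2: the field.* Put $r_1=1/4$, $s_j=r_j^3$ and $r_{j+1}=s_j/4$. Choose smooth functions $a_j$ with values in $[0,1]$, supported in $[s_j,2r_j]$, equal to $1$ on $[2s_j,r_j]$, and with $|a_j'|\le2/s_j$ on $[s_j,2s_j]$. Their supports are disjoint.

Let $\hat T_N$ and $\hat c_N$ be the sum and the maximum of $1/\mu_1,\dots,1/\mu_N$. By hypothesis, $\hat T_N\to\infty$ and $\hat T_N/\hat c_N$ is unbounded. We can therefore choose $N_1<N_2<\dots$ inductively so that the numbers

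$$\omega_j=\frac{j}{s_jr_j\hat T_{N_j}}$$

decrease and satisfy

$$\omega_j\hat c_{N_j}\le s_j,\qquad\omega_j^2\int_0^\infty s^3a_j'(s)^2ds\le2^{-j}\omega_l^2s_l^2\quad(l<j).\tag{7.3}$$

Define

$$a=\sum_j\omega_ja_j,\qquad b(\tau)=\Big(\int_0^\tau s^3a'(s)^2ds\Big)^{1/2}.$$

The integral of $s^3a_j'(s)^2$ over $[s_j,2s_j]$ is at most $15s_j^2$, and it is at least $s_j^2$ by the Cauchy–Schwarz inequality. So (7.3) gives

$$a\le\omega_j\ \text{ and }\ b\le4\omega_js_j\ \text{ on }(0,r_j],\qquad b\ge\omega_js_j\ \text{ on }[2s_j,\infty).\tag{7.4}$$

Let $V_0=a(\tau)R+b(\tau)\operatorname{grad}\tau$ off $\Sigma$, and $V_0=0$ on $\Sigma$. This field is continuous, is smooth off $\Sigma$, and vanishes exactly on $\Sigma$.

To see that $V_0$ is monotone, take a geodesic $\gamma$ not contained in $\Sigma$. It meets $\Sigma$ at most once, and $\varkappa=\langle R,\gamma'\rangle$ is constant. Off $\Sigma$, (7.2) gives

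$$\langle V_0,\gamma'\rangle'\ \ge\ b'\dot\tau^2+a'\varkappa\dot\tau+b\varkappa^2/\tau^3\ \ge\ 0,$$

because $4bb'/\tau^3=2a'^2\ge a'^2$. Thus $\langle V_0,\gamma'\rangle$ is nondecreasing, which is (2.3).

*Step 3: the problem.* For a small $\epsilon\in(0,1/4]$ put

$$S=\{|u|<4\epsilon\},\qquad B=\{|u|\le3\epsilon\},\qquad V=V_0+N_B.$$

By Lemma 3.1, condition (i) holds, and $\Sigma\cap B\subset X^*$. By (7.1) and compactness, $h$ is a regular Bregman function with zone $S$.

The field $G$ is smooth and $G(\cdot,0)=\operatorname{grad}h$. So for small $\epsilon$, the covariant derivative of $G(\cdot,y)$ has positive definite symmetric part on $\bar S$, for all $y\in\bar S$. Hence $G(\cdot,y)$ is strictly monotone and successors are unique. In the gradient version, $D_h(\cdot,y)$ is convex on $\bar S$, so (5.2) holds.

Let $|y|\le\epsilon$. On $\partial B$ we have $\langle V_0,Z\rangle=b\tau\ge0$, and Lemma 4.2 gives

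$$\langle G(x,y),Z\rangle=x\cdot(x-y)+O(\epsilon^3)>0.$$

By Brouwer's theorem, $V_0+\lambda G(\cdot,y)$ has a zero $x\in\operatorname{int}B$, which is the successor of $y$. If $x\in\Sigma$, then $G(x,y)=0$ and so $x=y$. Thus $y\notin\Sigma$ implies $x\notin\Sigma$.

*Step 4: one iteration.* Let $y\notin\Sigma$ and $x$ be as above. Put $c=1/\lambda$ and $\delta=|x-y|$, and evaluate $K,\tau,a,b$ at $x$. From here on, the constants $C$, and those in $O(\cdot)$ and $\asymp$, are absolute.

By Lemma 4.2, $y-x=cF+O(\delta^2)$, where $F=(F_1,F_2)\in\mathbb C^2$ solves

$$H(F,\cdot)=b\,d\tau+a\tau^2(d\theta+\beta).$$

This system splits into a $(\sigma,\tau)$ part and a $(\phi,\theta)$ part. Solving it gives $\alpha(F)=Kb\tau/(2K-1)$ and $\beta(F)=a\tau^2/(2K-1)$, and then

$$F_1=\frac{(K-1)b\tau-ia\tau^2}{K(2K-1)}\,x_1,$$

$$d\tau(F)=\frac bK\Big(1+\frac{(K-1)\tau^2}{2K-1}\Big),\qquad d\theta(F)=a\Big(\frac{1+\tau^2}K-\frac{2\tau^2}{2K-1}\Big).$$

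For small $\epsilon$ it follows that $d\tau(F)\asymp b$ and $\delta\asymp c|F_2|\asymp c(b+a\tau)$. Therefore

$$|y_2|^2-|x_2|^2=2c\tau\,d\tau(F)+c^2|F_2|^2+O(\epsilon\delta^2)\asymp cb\tau+\delta^2.\tag{7.5}$$

Put $\vartheta=ca\tau^2/(K(2K-1))$, so that $0\le\vartheta=O(\delta)$. The formula for $F_1$ gives $y_1=(1-i\vartheta)x_1+O(cb\tau+\delta^2)$. By (7.5),

$$x_1=e^{i\vartheta}y_1+O\big(|y_2|^2-|x_2|^2\big).\tag{7.6}$$

These estimates hold for every value of $c$.

*Step 5: the whole sequence.* Let $U=\{\epsilon/4<\sigma<\epsilon/2,\ 0<\tau<\epsilon/2\}$, and fix $x^0\in U$ and $t>0$. Write $\tau_k$ and $\vartheta_k$ for the quantities at step $k$.

By (7.5), $\tau_k$ decreases. By (7.6), the numbers

$$w_k=e^{-i(\vartheta_1+\dots+\vartheta_k)}x_1^k$$

have total variation $O(\epsilon^2)$. For small $\epsilon$, induction gives $\epsilon/8\le|w_k|\le3\epsilon/4$ and $|x^k|\le\epsilon$. Hence the sequence exists and never stops, $w_k\to w\neq0$, and $\vartheta_k\to0$ by (7.5). It remains to prove that $\tau_k\to0$ and $\sum\vartheta_k=\infty$.

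If $\tau_{N_j}\ge r_j/2$, then (7.4) and (7.5) give

$$C\tau_0^2\ge\omega_js_jr_j\hat T_{N_j}/t=j/t.$$

So $\tau_{N_j}<r_j/2$ for all large $j$, and $\tau_k\to0$.

Take such a $j$ with $r_j<\min\{\tau_0,t\}$. Let $k'$ be the first index with $\tau_k\le r_j$, and let $k''\le N_j$ be the first with $\tau_k<r_j/2$. For $k'\le k\le k''$ we have $c_k\omega_j\le s_j/t$ by (7.3). So (7.4) and (7.5) yield

$$\tau_{k-1}^2-\tau_k^2\le C\big(c_k\omega_js_jr_j+c_k^2\omega_j^2r_j^2\big)\le2Cc_k\omega_jr_j^4 .$$

The left sides add up to at least $\frac34r_j^2$. Hence

$$\sum_{k=k'}^{k''}c_k\omega_jr_j^2\ge\frac3{8C}.$$

The last term of this sum is at most $s_jr_j^2/t$, which tends to $0$. For the other terms, $\tau_k\in[r_j/2,r_j]$, so $a(\tau_k)=\omega_j$ and $\vartheta_k\ge c_k\omega_jr_j^2/24$. Every large $j$ thus contributes at least a fixed positive amount to $\sum\vartheta_k$, through disjoint sets of indices. So the series diverges.

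Since $\vartheta_k\to0$, the cluster set is the whole circle $\{|u_1|=|w|,\ u_2=0\}\subset X^*$. ∎

**Corollary 7.1** *Fix either version of the PBM Algorithm, or iteration (1.2). For a positive sequence $\{\mu_k\}$ the following are equivalent.*

**a)** *$\{\mu_k\}$ satisfies (L).*

**b)** *For every Hadamard manifold, every regular $h\in\mathcal{GB}$, every (VIP) satisfying Assumption A with $\emptyset\ne X^*\subset S$, and every $x^0$, there is $\bar t>0$ such that each infinite sequence generated with $\lambda_k=t\mu_k$, $0<t\le\bar t$, converges to a solution.*

**Proof.** Theorem 6.1 shows that a) implies b). Suppose that a) fails. If $\sum1/\mu_k=\infty$, use Theorem 7.1. Otherwise take $M=X=S=\mathbb R$, $h(x)=x^2/2$, $V(x)=x$ and $x^0=1$. Then $X^*=\{0\}$, while $x^k=\prod_{j\le k}(1+c_j)^{-1}$ has a positive limit for every $t$. ∎

## 8 Conclusion

For regular Bregman functions and maximal monotone problems whose solutions lie in the zone, (L) describes exactly the parameter sequences whose small multiples give convergence on all Hadamard manifolds. Constant parameters, which suffice in Euclidean space, can fail under curvature. A logarithmic number of long steps restores convergence and also gives finite length.

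Several questions remain. The thresholds in Theorems 6.1 and 6.3 come from compactness and are not explicit. We have not characterized the admissible parameters when $h$ is not regular or when all solutions lie on the boundary. Finally, the necessity of the bound $T_k\le\Lambda c_k^*$ was proved on the complex hyperbolic plane, and weaker conditions may suffice on other curved manifolds.
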